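# Near-Bayes-Optimal Noise-Free Active Search on Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

In active search on a graph, a learner queries $T$ distinct nodes and is compared with the $T$ best ones. A Gaussian random field prior determines a Bayes-optimal policy, but existing efficient policies carry no guarantee relative to it. For noise-free observations, we give a polynomial-time policy with Bayes regret $O(\log^{16}n)(R^*+\Delta)$ on every weighted $n$-node graph and for every budget. Here $R^*$ is the optimal Bayes regret on that instance, and $\Delta$ is the largest prior standard deviation of a difference of two rewards. With the usual uniform regularization and $T\le n/4$, the term $\Delta$ can be dropped. The policy explores by Σ-optimality, weighting nodes by their chances of being among the best.

We also give two negative results. On some fields with node-dependent regularization, GP-SELECT, the GP-SOPT family and Thompson sampling all lose a polynomial factor. For general Gaussian priors, no efficient policy has a guarantee like ours unless NP has randomized quasi-polynomial algorithms.

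## 1 INTRODUCTION

An investigator who can read only a small part of an archive must choose each document both for its own value and for what it reveals about the rest. Active search (Garnett et al., 2012) formalizes this task. When similarity is given by a graph, a standard model for the unknown values is a Gaussian random field (GRF). The model and the budget determine the best possible policy, through a dynamic program that is far too large to solve directly.

Ma et al. (2015) argued that exploration on graphs should favor influential nodes over merely uncertain ones. They measured influence by Σ-optimality, the decrease in a quantity called the survey risk. Their regret bound, however, is weaker than the one for uncertainty-based exploration. They closed by asking for tighter bounds, possibly through the survey risk itself. Behind this lies a basic question: *can an efficient policy have nearly the regret of the best policy on each graph?*

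We show that it can when observations are noise-free. Our policy has regret $O(\log^{16}n)(R^*+\Delta)$ for every GRF and budget, where $\Delta$ is roughly the cost of one bad query. Under the prior of Ma et al. with $T\le n/4$, its regret is $O(\log^{16}n)R^*$.

The difficulty comes from sampling without replacement. In a bandit problem, only the best arm is free of regret. In active search, all of the top $T$ nodes are free, and an optimal policy may choose among them for the information they carry. We show that the nonnegative covariances of a GRF limit this advantage. Once the promising nodes have been queried, learning much more requires observing low rewards, and a weighted survey risk controls how many. Some structure is necessary, because the same goal is computationally hard for general Gaussian priors.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the policy and its guarantee, and Section 5 gives the negative results. The main proof is in the appendices.

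## 2 RELATED WORK

Garnett et al. (2012) derived the Bayes-optimal policies for search and surveying. Jiang et al. (2017) showed that, with only oracle access to a general posterior, efficient policies cannot approximate the optimal search utility within a constant factor. Wang et al. (2013) proposed a graph heuristic that scores a node by its impact on other likely targets. Our weights follow the same intuition.

Vanchinathan et al. (2015) adapted GP-UCB (Srinivas et al., 2012) to selection without replacement, obtaining GP-SELECT. Ma et al. (2015) replaced its exploration term by the Σ-optimality score of Ma et al. (2013), obtaining GP-SOPT and two truncated variants. The bounds for GP-SELECT and the truncated variants scale with $\sqrt T$ and the information gain. They make no comparison with the optimal policy.

Spectral bandits have minimax lower bounds on particular graphs (Kocák et al., 2020). Scarlett (2018) found nearly tight Bayes regret bounds for smooth one-dimensional priors, and Wüthrich et al. (2021) bounded simple regret in the worst case over covariances. The closest guarantees in form are those of Guha and Munagala (2014) and Sellke and Valiant (2026). The latter prove that Thompson sampling makes at most twice as many mistakes as any policy, in bandits with independent arms. We know of no earlier guarantee of this kind for regret in active search on GRFs.

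## 3 PROBLEM SETUP

Let $V$ be a set of $n\ge3$ nodes, with symmetric nonnegative edge weights and Laplacian $\mathcal L$. A policy adaptively queries $T\le n$ distinct nodes. A query at $v$ returns the reward $f(v)$ exactly.

For a vector $h$, let $\mathrm{Top}(h)$ be a set of $T$ largest coordinates, $\mathrm{top}(h)$ their sum, and $\tau(h)$ the smallest of them. With $\tau=\tau(f)$, the regret of a $T$-set $S$ is

$$\mathrm{reg}(S)=\mathrm{top}(f)-\sum_{x\in S}f(x)=\sum_{x\in S}(\tau-f(x))^++\sum_{x\notin S}(f(x)-\tau)^+.\tag{1}$$

The Bayes regret $R(\pi)$ of a policy $\pi$ is the expected regret of its queried set. We write $R^*=\inf_\pi R(\pi)$.

### 3.1 GAUSSIAN RANDOM FIELD PRIOR

We assume

$$f\sim\mathcal N(\mu_0\mathbf 1,\widetilde{\mathcal L}^{-1}),\qquad\widetilde{\mathcal L}=\mathcal L+\mathrm{diag}(\omega)\succ0,\quad\omega_v\ge0.\tag{2}$$

The prior of Ma et al. (2015) is the *uniform* case $\omega_v=\omega_0$. Regret does not depend on the constant $\mu_0$, so we set it to zero.

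We view $\omega_v$ as the weight of an edge from $v$ to a ground node $\partial$, with $f(\partial)=0$. Let $r(u,v)$ be the prior standard deviation of $f(u)-f(v)$, which is the square root of the effective resistance. Put $\Delta=\max_{u,v\in V}r(u,v)$.

### 3.2 POSTERIOR INFERENCE

For $Z\subseteq V$, let $h^Z_z(v)$ be the probability that the random walk from $v$ first enters $Z\cup\{\partial\}$ at $z$. The conditional mean of $f$ given its values on $Z$ is

$$H_Zf=\sum_{z\in Z}f(z)h_z^Z,\qquad h_z^Z\ge0,\quad\sum_{z\in Z}h_z^Z\le1.$$

The function $H_Z\varphi$ minimizes the energy $\mathcal E(\psi)=\psi^\top\widetilde{\mathcal L}\psi$ among functions that agree with $\varphi$ on $Z$ (Lyons and Peres, 2016, Chapter 2). The conditional law has the same form when $Z$ is chosen adaptively.

After $t$ queries, we write $S_t$ for the queried set. The posterior mean, covariance, standard deviation, probability and expectation are $\mu_t,C_t,\sigma_t,\Pr_t,\mathbb E_t$. For $v\notin S_t$ we have $C_t(\cdot,v)/\sigma_t(v)^2=h_v^{S_t\cup\{v\}}$. Hence, as in Lemmas 3 and 4 of Ma et al. (2015),

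$$0\le C_t(u,v)\le\min\{\sigma_t(u)^2,\sigma_t(v)^2\}.\tag{3}$$

## 4 METHOD

Algorithm 1 orders all the nodes adaptively, and our policy executes its first $T$ queries. Let $K=\lceil K_0\sqrt{\ln n}\rceil$, where $K_0$ is a large absolute constant. Phase $i$ uses the scales

$$W=W_i=\Delta K^{2-2i},\qquad\varepsilon=W/K^4,\quad\delta=W/K^5,\quad\eta=W/K^8,\quad a=W/K^{12}.$$

The number of phases $I$ is the least integer with $W_{I+1}\le\Delta/n$.

Each phase has a set $V_i$ of *live* nodes, all with $\sigma_t\le W$. It also has a surrogate reward $f_i$, equal to $f$ on $V_i$ and to known constants elsewhere. Put $\tau_i=\tau(f_i)$. The algorithm has three components.

**Harvest.** Fix in advance a maximal set $\mathcal N_i\subseteq V$ with pairwise distances $r\ge\eta$. While some live $c\in\mathcal N_i$ has $\sigma_t(c)>\eta$ and estimated $\Pr_t(f(c)\ge\tau_i)\ge1/5$, query it.

**Weights.** Let $U_t=\{v\in V_i:\sigma_t(v)>\varepsilon\}$. At the first time $t'$ in the phase when a live node $v$ is outside $U_{t'}$, record the upper bound $b(v)=\mu_{t'}(v)+K\varepsilon$. Let $\hat f_t=\max\{f,b\}$ on $V_i\setminus U_t$, and $\hat f_t=f_i$ elsewhere. Define

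$$w_t(v)=\Pr_t\big(v\in\mathrm{Top}(\hat f_t)\big)\ \text{ for }v\in U_t,\qquad w_t(v)=0\ \text{ otherwise}.$$

The algorithm uses $\bar w=(\text{estimate of }w_t-2n^{-3})^+$.

**Survey step.** Among the unqueried nodes in the support of $\bar w$, if there are any, query one that maximizes

$$s_t(x)=\sum_v\bar w(v)\,C_t(x,v)/\sigma_t(x).\tag{4}$$

---

**Algorithm 1** SURVEY-SEARCH

1. Query any node. Set $V_1=V$ and $f_1=f$.
2. For $i=1,\dots,I$:
   - **(a)** Harvest, then compute $\bar w$.
   - **(b)** In stages $M=1,2,4,\dots$, repeat the following *round* $K^4$ times per stage. If $\|\bar w\|_1\le M$, set $M_i=M$ and go to (c). Otherwise make $K^{15}M$ survey steps with $\bar w$ fixed, then harvest, then recompute $\bar w$.
   - **(c)** *Freeze.* Remove every live $v$ with $\sigma_t(v)>W_{i+1}$ from the live set, and fix its surrogate reward at $\mu_t(v)-KW_i$. This defines $V_{i+1}$ and $f_{i+1}$.
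   - **(d)** *Collect.* Compute $m=\mathbb E_tf_{i+1}$. Query every unqueried $x$ with $m(x)>\tau(m)+2KW_{i+1}$.
3. Query the remaining nodes in decreasing order of the last vector $m$.

---

Each probability is estimated to within $n^{-3}$ from $O(n^6K^2)$ posterior samples. Every round that does not exit makes a query. The algorithm therefore uses polynomially many arithmetic operations and Gaussian samples.

### 4.1 DISCUSSIONS

With $\bar w=\mathbf 1$, the score (4) is the noise-free exploration term of GP-SOPT. The weights discount influence on nodes that are unlikely to matter. The corresponding weighted survey risk is $\bar w^\top C_t\bar w$.

Harvesting collects the information that is nearly free. Surveying pays for more, and it stops when the weight still at stake is no larger than the stage parameter $M$. Freezing gives up on the nodes that remain uncertain. The use of shrinking scales is familiar from metric bandits (Kleinberg et al., 2008).

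### 4.2 REGRET ANALYSIS

Survey steps reduce the risk at a rate that does not depend on the graph.

**Lemma 1.** *After $N$ survey steps with fixed weights, $\bar w^\top C_t\bar w\le W^2\|\bar w\|_1^2/N$.*

*Proof.* The risk is $\mathcal R=\sum_x\bar w(x)\sigma_t(x)s_t(x)\le W\|\bar w\|_1\max s_t$, where the maximum is over eligible nodes. A step lowers $\mathcal R$ by $\max s_t^2\ge\mathcal R^2/(W\|\bar w\|_1)^2$. So it raises $1/\mathcal R$ by at least $(W\|\bar w\|_1)^{-2}$. □

**Theorem 2.** *There is an absolute constant $C$ such that, for every prior (2) and every budget $T$, SURVEY-SEARCH with noise-free observations has Bayes regret at most*

$$C\log^{16}n\,(R^*+\Delta).$$

*If $\omega$ is uniform and $T\le n/4$, its Bayes regret is at most $C\log^{16}n\cdot R^*$.*

The proof, in Appendices B and C, compares the algorithm with an arbitrary rival policy. Every policy pays for well-separated nodes that lie just below the threshold, and this pays for harvesting (Lemmas 6 and 7). If the total weight is large compared with the rival's regret, the rival must learn about a constant fraction of that weight (Lemma 8). This is possible only when the survey risk is large (Lemma 9). By Lemma 1, surveying must then stop early (Lemma 10).

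The theorem also gives a weaker statement for noisy observations.

**Corollary 3.** *Suppose a query returns $y(v)=f(v)+\epsilon_v$, with independent $\mathcal N(0,\sigma_n^2)$ noise. If regret is measured in the observed values $y$, a polynomial-time policy achieves $O(\log^{16}n)(R^*+\Delta+\sigma_n)$. If it is measured in $f$, the same policy achieves $O(\log^{16}n)(R^*+\Delta+\sigma_nT\sqrt{\log n})$. In each case $R^*$ is the optimum for that measure.*

*Proof.* Attach a pendant node to each $v$ by an edge of weight $\sigma_n^{-2}$. Then $y$ is the marginal of a GRF on the pendant nodes, so it has the form (2) (Appendix A). Apply Theorem 2 to $y$.

Every policy has the same expected total in $y$ as in $f$. The two regrets therefore differ by $\mathbb E\,\mathrm{top}(y)-\mathbb E\,\mathrm{top}(f)$, which lies in $[0,\sigma_nT\sqrt{2\ln n}]$. □

## 5 OTHER POLICIES AND OTHER PRIORS

### 5.1 Earlier Selection Rules

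GP-SELECT, GP-SOPT, and the variants GP-SOPT.TT and GP-SOPT.TOPK with truncation parameter $k$ all maximize $\mu_t(v)$ plus $\alpha_t$ times an exploration term. By Thompson sampling we mean querying the best unqueried node of a fresh posterior sample.

**Proposition 4.** *For infinitely many $n$ there are a budget and a prior (2), with node-dependent $\omega$, on which each of these five policies has regret at least $n^{1/500}(R^*+\Delta)$. This holds with noise-free observations, for all positive $\alpha_t$ and all $k$.*

*Proof.* Use disjoint cliques, with edge weights so large that differences within a clique contribute $o(1)$ to all quantities below. Choose $\omega$ to give the following standard deviations. Here $N$ is a large square, $T=N^{200}$, and $\lambda=\sqrt{2\ln N}$.

| Cliques | Number | Size | Standard deviation |
|---|---|---|---|
| anchors | $\sqrt N$ | $T$ | $1$ |
| decoys | $N$ | $N^7$ | $1/6$ |
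| $P_1$ | $1$ | $N^6$ | $1$ |
| $P_2$ | $1$ | $T$ | $1/7$ |

The best anchor is below $\lambda/2$ with probability at most $\exp(-N^{1/5})$. A given decoy exceeds $\lambda/2$ with probability at most $N^{-9}$. Hence probing each non-decoy clique once, and then filling the budget greedily from those cliques, has regret $O(\lambda\sqrt N)$. Also $\Delta\le2$.

In an untouched clique of size $q$ and standard deviation $s$, the mean is zero and the exploration term is $(1+o(1))s\min\{k,q\}$. Here $k=1$ for GP-SELECT and $k=\infty$ for GP-SOPT. Let $P=P_1$ if $k\ge7N^6$, and $P=P_2$ otherwise. The policy can touch $P$ only after touching every decoy.

With probability $1-o(1)$, the best anchor exceeds $\lambda/2$, all decoys are below $\lambda/3$, and all cliques other than $P$ are below $\lambda$. On this event, touching $P$ entails regret $\Omega(N)$. This event and the decision to touch $P$ are jointly independent of the value of $P$. That value exceeds $2\lambda$ with probability $N^{-4/s^2-o(1)}$, so leaving $P$ untouched costs at least $|P|N^{-4/s^2-o(1)}\ge N$ in expectation.

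For Thompson sampling, suppose also that $P$ is below $\lambda$. While an untouched decoy remains, each step touches a new clique with probability at least $N^{-145}$. So with high probability all decoys are touched, and the regret is again $\Omega(N)$. Finally, $n\le N^{201}$. □

### 5.2 General Gaussian Priors

**Proposition 5.** *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no policy running in time polynomial in the input length has regret at most $\mathrm{polylog}(n)(R^*+\Delta)$ for all centered, possibly singular, Gaussian priors with noise-free observations.*

*Proof.* Suppose we are given a Boolean matrix $B$ with $p$ columns such that $Bx=\mathbf 1$ has a $k$-sparse solution. By Theorem 2 of Foster et al. (2015), under our hypothesis no randomized polynomial-time algorithm finds a solution with $k\,\mathrm{polylog}(p)$ nonzeros. After row operations, there are $d\le p$ rows, the entries lie in $\{0,\pm1\}$, and the right side is $e_1$.

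Let $\gamma=2^{-p^3}$ and form $p$ independent gadgets. Each has a vector $\xi\sim\mathcal N(0,I_d)$, a *target* with reward $\xi_1$, and $p$ *probes* with rewards $\gamma(\gamma B_{1j}\xi_1+\sum_{l>1}B_{lj}\xi_l)$. Add $T=2p^2$ nodes that share an independent reward $u\sim\mathcal N(0,p^{-2})$. Then $\tau=u$ and $\Delta\le2$.

One policy first observes $u$. It queries all probes if $u<0$, and only the $k$ solution probes of each gadget otherwise. It then knows every target, so $R^*\le k+1$.

Now suppose $e_1$ is outside the span of the columns probed in a gadget. By Cramer's rule, some $x$ orthogonal to those columns has $x_1=1$ and $\|x\|_\infty\le d!$. The direction $(1,\gamma x_2,\dots,\gamma x_d)$ is then unobserved, so the target retains variance $1-o(1)$.

Condition on the constant-probability event $u\in[1/p,2/p]$. Taking or omitting such a target costs $\Omega(1)$ in expectation, and each probe costs $\Omega(1/p)$. A policy with ratio $L$ has regret $O(Lk)$. If $Lk/p$ is below a small constant, then with constant probability it probes, in some gadget, $O(Lk)$ columns whose span contains $e_1$. Repeated simulation finds them. If $Lk/p$ is larger, every solution is already $O(Lk)$-sparse. □

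## 6 CONCLUSION AND DISCUSSIONS

For noise-free active search on any GRF, a policy built on weighted Σ-optimality has regret within a polylogarithmic factor of $R^*+\Delta$. This supports the proposal of Ma et al. (2015) to explore through survey risk, although their unweighted rules can be far from optimal.

The exponent 16 and the constants are large, and we make no claim of practical performance. Corollary 3 does not give a multiplicative guarantee for regret in $f$ under substantial noise. That case remains open, as does the case of binary rewards.

## A Networks and Gaussian Estimates

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants that do not depend on $K_0$, which is chosen last. A probability is *negligible* if it is at most $n^{-20}$.

**Reduced networks.** The marginal of $f$ on $Z\subseteq V$ is a GRF with edge weights $\kappa_Z\ge0$ on $Z\cup\{\partial\}$. Each weight can only decrease as $Z$ grows, because eliminating a node adds nonnegative weights between its neighbors. Given the other values in $Z$, the value $f(c)$ is Gaussian with variance and mean

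$$s^2=1\Big/\sum_z\kappa_Z(c,z),\qquad m=s^2\sum_z\kappa_Z(c,z)f(z).\tag{5}$$

The expected energy of the marginal is $|Z|$. This gives the identity of Foster (1949):

$$\sum_{\{u,v\}\subseteq Z\cup\{\partial\}}\kappa_Z(u,v)\,r(u,v)^2=|Z|.\tag{6}$$

**Small shifts.** Let $\xi\sim\mathcal N(0,1)$ be independent of $X$, and let $|\lambda|\le16/K$. Comparing densities on $|\xi|\le K$ gives, for every measurable set $E$,

$$\Pr((\xi+\lambda,X)\in E)\le e^{17}\Pr((\xi,X)\in E)+2e^{-K^2/2}.\tag{7}$$

In particular, (7) applies under $\Pr_t$ to the shift $f\mapsto f+\beta C_t(\cdot,v)/\sigma_t(v)^2$ whenever $|\beta|\le16\sigma_t(v)/K$.

**The good event.** Let Algorithm 1 run through all $n$ queries, and put $g_t=f-\mu_t$. Let $\Omega$ be the event that, for all $0\le t\le n$ and all $u,v\in V\cup\{\partial\}$,

$$|g_t(v)|\le K\sigma_t(v),\qquad|g_t(u)-g_t(v)|\le Kr(u,v).$$

Its complement has negligible probability. On $\Omega$ we have

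$$f_{i+1}\le f_i\le f_{i+1}+2KW_i,\qquad f\le b\le f+2K\varepsilon\ \text{ where }b\text{ is defined}.\tag{8}$$

**Estimation errors.** We analyze the algorithm with every inaccurate estimate replaced by the exact value. This changes the run with negligible probability. Regret is at most $n(\max f-\min f)$, so by Cauchy–Schwarz negligible events contribute $O(\Delta)$. We may thus assume:

- harvested nodes have $\Pr_t(f(c)\ge\tau_i)\ge1/8$;
- after a harvest, every live $c\in\mathcal N_i$ with $\sigma_t(c)>\eta$ has $\Pr_t(f(c)\ge\tau_i)\le1/4$;
- $w-n^{-2}\le\bar w\le w$, and $w>n^{-3}$ on the support of $\bar w$.

## B Active Search Regret Bound

Fix any deterministic policy, the *rival*. Let $S^*=S^*(f)$ be its queried set and $R$ its Bayes regret. Randomized policies are mixtures of deterministic ones, so it suffices to prove the bound with $R$ in place of $R^*$.

### B.1 The Cost of Harvesting

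**Lemma 6.** *The expected number of $c\in\mathcal N_i$ with $\tau-12a\le f(c)\le\tau-8a$ is $\lesssim K^2R/a+1$.*

*Proof.* At most one net point is at distance less than $\eta/2$ from $\partial$. Discard it. If $\mathcal N$ is the set of remaining net points, then by (6) at least half of them satisfy

$$\sum_z\kappa_{\mathcal N}(c,z)r(c,z)^2\le4.\tag{9}$$

Call these points a layer, remove them, and repeat. This gives $O(\log n)$ layers. Fix one layer and its set $\mathcal N$, and let $\mathcal T$ be the points of the layer that lie in the stated window. We show that $\mathbb E|\mathcal T|\lesssim R/a+1/n$.

Let $Z=\mathcal N\cup S^*$ and $D=\{x\in S^*:f(x)<\tau-a\}$. By (1), $|D|\le\mathrm{reg}(S^*)/a$. Call $c\in\mathcal T$ *clean* if its distance from $D$ is at least $\eta/2$ and

$$\sum_{x\in D}\kappa_Z(c,x)r(c,x)^2\le4.$$

At most $|D|$ points fail the first condition. By (6) on $\mathcal T\cup D\subseteq Z$, at most $(|\mathcal T|+|D|)/4$ others fail the second. So it suffices to count clean points, and these lie outside $S^*$.

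Fix $c$. Condition on a rival transcript that avoids $c$, and on the values of $f$ on $\mathcal N\setminus\{c\}$. Put $h_c=h_c^Z$. Then $f(c)\sim\mathcal N(m,s^2)$ as in (5), independently of $f-f(c)h_c$.

Suppose $c$ is clean and $\Omega$ holds. Nodes $z\in S^*\setminus D$ have $\tau-f(z)\le a$. Every other $z\in Z\cup\{\partial\}$ with $z\ne c$ has $r(c,z)\ge\eta/2$, so

$$\tau-f(z)\le12a+Kr(c,z)\le4Kr(c,z)^2/\eta.$$

By (5), (9) and cleanness, $\tau-m\le a+32Ks^2/\eta$.

Now map $f$ to $f'=f+\beta h_c$, with $\beta$ chosen as follows.

- If $s\le2Ka$, take $\beta=2(m-f(c))$. This reflection preserves the conditional law. For clean $c$ on $\Omega$, we have $m\ge\tau-2a$.
- If $s>2Ka$, take $\beta=20a$. This shift is covered by (7).

Neither map changes the transcript. For clean $c$ on $\Omega$, both give $\beta>0$ and $f'(c)-a\ge\tau+\beta/4$.

It follows that $\mathrm{Top}(f'-a\mathbf 1_{V\setminus S^*})$ contains a node $u$ with $h_c(u)\ge1/4$. Otherwise $c$ is not a member, and all $T$ members have $f'(u)\ge\tau+\beta/4$. They would all have $f(u)>\tau$, which is impossible.

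Let $S'=\mathrm{Top}(f-a\mathbf 1_{V\setminus S^*})$. Up to negligible terms, we have shown

$$\Pr(c\text{ is clean})\lesssim\Pr\big(c\notin S^*,\ h_c(u)\ge1/4\text{ for some }u\in S'\big).$$

Such a node $u$ lies outside $S^*$, and it serves at most four points $c$ because $\sum_ch_c\le1$. Optimality of $S'$ gives $a|S'\setminus S^*|\le\mathrm{reg}(S^*)$. Summing over $c$ completes the proof. □

Call a harvest or survey query $x$ in phase $i$ a *mistake* if $f(x)\le\tau_i$.

**Lemma 7.** *The expected number of harvest mistakes in phase $i$ is*

$$\lesssim K^{12}\big(K^2R/a+K^2+\mathbb E|\mathrm{Top}(f)\setminus V_i|\big).$$

*Proof.* Just before $c$ is harvested, $F=f(c)-\tau_i$ is a $2W$-Lipschitz function of a standard Gaussian vector, and $\Pr_t(F\ge0)\ge1/8$. Apply the Gaussian inequality $\mathbb E|\chi-\mathbb E\chi|\le\sqrt{\pi/2}\,\mathbb E\|\nabla\chi\|$ (Pisier, 1986) to $\chi=\min\{1,F^-/a\}$. Its left side is at least $\Pr_t(F\le-a)/8$, so

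$$\Pr_t(F\le0)\lesssim K^{12}\Pr_t(|F|\le a).$$

Let $t_0$ be the start of the phase. Let $\mathcal N'$ be the set of live net points with $\sigma_{t_0}>\eta$, and let $N(\theta)$ count those with $|f(c)-\theta|\le a$. Every harvested node lies in $\mathcal N'$, so it remains to bound $\mathbb EN(\tau_i)$.

Take a nonempty $Z\subseteq\mathcal N'$ and reduce the network to $Z\cup S_{t_0}$. By (6) and monotonicity, some $c\in Z$ has total weight at most $2/\eta^2$ to the rest of $Z$. Its total weight to $S_{t_0}\cup\{\partial\}$ is at most $\sigma_{t_0}(c)^{-2}\le\eta^{-2}$. Place $c$ last and repeat. This orders $\mathcal N'$ so that each value has variance at least $\eta^2/3$ given the history and its predecessors.

Divide the line into intervals of length $a$. For an interval $J$, let $N_J$ be the number of these values in $J$, and let $P_J$ be the sum of the successive conditional probabilities of landing in $J$. By (7), $P_J\lesssim P_{J'}+1$ for intervals within distance $20a$.

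The exponential supermartingales for sums of indicators give

$$N_J\le2P_J+K^2,\qquad P_J\le2N_J+2K^2,$$

except with probability $2e^{-K^2}$. On $\Omega$, only the $O(nK^{13})$ intervals within $2KW$ of some $\mu_{t_0}(c)$ matter. So outside a negligible event,

$$N(\tau_i)\lesssim N(\theta)+K^2\quad\text{whenever }|\theta-\tau_i|\le10a.$$

By (8), $\tau_i\le\tau$. If $\tau\le\tau_i+3a$, take $\theta=\tau-10a$ and apply Lemma 6. Otherwise take $\theta=\tau_i+2a$. The nodes then counted are live, exceed $\tau_i$, and lie outside $\mathrm{Top}(f)$. Fewer than $T$ live nodes exceed $\tau_i$, and all live nodes of $\mathrm{Top}(f)$ do. Hence $N(\theta)\le|\mathrm{Top}(f)\setminus V_i|$. □

### B.2 The Cost of Surveying

Let $B_j$ be the set of $v\in V_j$ with $\sigma_t(v)>W_{j+1}/2$ at the freeze step of phase $j$. Put $B_{<i}=\bigcup_{j<i}B_j$. If $x\notin B_{<i}$, then $x$ and its nearest point of $\mathcal N_i$ are both live, because $\sigma_t$ is 1-Lipschitz with respect to $r$. Define

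$$Y_i=1+\min\Big\{n,\frac{\mathrm{reg}(S^*)}{K\eta}\Big\}+|S^*\cap B_{<i}|+n^2\mathbf 1_{\Omega^c},\qquad y_t=\mathbb E_tY_i.$$

For the next two lemmas, fix a time $t$ just after a harvest. We drop its subscript from $w,U,y,g,\mu,\sigma,C$, and all probabilities are conditional on the history.

Run the rival from its first step on a field drawn from this posterior. Say that it *examines* $v$ if its queries lower the posterior variance of $f(v)$ by more than $(\delta/2K)^2$. The posterior mean of $f(v)$ changes by conditionally Gaussian increments. Interpolating them by Brownian bridges, we may view the total change as a Brownian motion stopped at the variance reduction. Martingales of this kind also appear in the study of free-field level sets (Ding and Wirth, 2020).

Let $U^*$ be the set of $v\in U$ that are examined with probability at least $0.9$.

**Lemma 8.** *There is an absolute constant $c_0\in(0,1/20)$ such that $\|w\|_1\ge y/c_0$ implies $w(U^*)\ge2c_0\|w\|_1$.*

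*Proof.* Draw independent posterior samples $f^0,\dots,f^k$, where $k$ is a constant chosen below. Form a pool of items. Each $v\in U$ contributes the $k+1$ values $f^l(v)$. Every other node contributes one value: $b(v)$ if it is live, and $f_i(v)$ if it is frozen.

In expectation, at least $\|w\|_1$ of the best $T$ items come from $U$. By symmetry, at least $\|w\|_1/(k+1)$ come from sample $0$.

Now subtract $2\delta$ from all items of sample $0$. Let $\theta$ be the new $T$-th largest value, and let $P\subseteq U$ index the sample-0 items that remain among the best $T$. Suppose the sample-0 item of $v$ was among the best $T$ before the subtraction. By (3), adding $2\delta C(\cdot,v)/\sigma(v)^2$ to $f^0$ then puts $v$ in $P$. Since $\sigma(v)>K\delta$, (7) gives

$$\mathbb E|P|\ge e^{-17}\|w\|_1/(k+1)-1.\tag{10}$$

Also, $\Pr(v\in P)\le w(v)+y/n^2$ by (8).

For $l\ge1$, let $S^l=S^*(f^l)$, and let $X^l$ be the set examined in that run. Put $H=H_{S_t\cup S^l}$ and

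$$\tilde f=f^0+H(f^l-\mu)-H(f^0-\mu).$$

This keeps the transcript of run $l$ and resamples the rest of the field. So $\tilde f$ has the posterior law, and $S^*(\tilde f)=S^l$.

Outside a negligible event, both correction terms have absolute value at most $\delta/2$ at every $v\notin X^l$. For the first term, this is the Brownian maximal inequality. The second is, given $f^l$, a centered Gaussian whose variance is the variance reduction. Thus every node of $P\setminus X^l$ has $\tilde f\ge\theta+\delta$. These nodes lie outside $S^l$, since querying a node of $U$ examines it.

Except with probability $\Pr_t(\Omega^c)$, we have $f^l\le b$ wherever $b$ is defined. Each live $x\in S^l$ then has a pool item, outside sample $0$, with value at least $\tilde f(x)$. At most $T-|P|$ such items exceed $\theta$. So at least $|P|-|S^l\cap B_{<i}|$ nodes of $S^l$ have $\tilde f\le\theta$.

Exchanging these with nodes of $P\setminus X^l$ shows that the rival's regret on $\tilde f$ is at least $\delta(|P\setminus X^l|-|S^l\cap B_{<i}|)$. Since $\delta\ge K\eta$, the definition of $Y_i$ gives $\mathbb E|P\setminus X^l|\le y$, with the exceptional events included.

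Finally, $P$ is contained in the set of $U$-nodes that would be among the best $T$ if samples $1,\dots,k$ and the subtraction were removed. That set depends only on $f^0$, so it is independent of $X^1,\dots,X^k$. It contains $v$ with probability at most $w(v)+y/n^2$. Every node of $P$ lies either in all the sets $X^l$ or outside one of them. Hence

$$\mathbb E|P|\le w(U^*)+0.9^k\|w\|_1+y+ky.$$

Choose $k$ with $0.9^k\le e^{-17}/(2k+2)$. Comparing with (10) proves the lemma for small enough $c_0$. □

**Lemma 9.** *Suppose $\|w\|_1\ge y/c_0$. If $0\le\tilde w\le w$ and $\|\tilde w\|_1\ge(1-c_0)\|w\|_1$, then*

$$\tilde w^\top C\tilde w\gtrsim\frac{W^2\|w\|_1^2}{K^{14}\,y}.$$

*Proof.* Let $\theta$ be the largest $\mu(c)$ over live net points with $\sigma(c)>\eta$, or $-\infty$ if there are none. The harvest has ended, so $\Pr(\tau_i>\theta)\ge1/2-1/4$.

Call $x$ *low* if $g(x)<-3K\eta$. Suppose $\Omega$ holds and $\tau_i>\theta$. If $x\notin B_{<i}$ is low, its nearest net point $c$ is live and has $g(c)<-2K\eta$. Hence $\sigma(c)>\eta$, and

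$$f(x)\le f(c)+K\eta<\theta-K\eta<\tau-K\eta.$$

By (1), the rival then queries fewer than $Y_i$ low nodes.

Stop the rival once it has queried $\lceil20y\rceil$ low nodes. Let $S'$ be its queried set, and $D$ the set of low nodes in $S'$. Both $\Omega^c$ and $\{Y_i\ge20y\}$ have probability at most $1/20$. So the rival is never stopped with probability at least $0.15$.

The stopped run therefore examines each $v\in U^*$ with probability at least $0.05$. Its change in posterior mean is $X=H_{S_t\cup S'}g$, which is centered. Optional stopping of the Brownian motion at time $(\delta/2K)^2$ gives

$$\mathbb EX(v)^-=\tfrac12\mathbb E|X(v)|\gtrsim\delta/K\qquad(v\in U^*).\tag{11}$$

Define

$$\varphi=\max_{x\in D}|g(x)|\,C(\cdot,x)/\sigma(x)^2,\qquad\psi=H_{S_t\cup S'}\varphi\ge0,$$

with $\varphi=0$ if $D$ is empty. On $S_t\cup S'$ we have $g\ge-3K\eta-\varphi$, so $X^-\le3K\eta+\psi$ everywhere. Since $K\eta=\delta/K^2$, (11) gives $\mathbb E\psi(v)\gtrsim\delta/K$ on $U^*$. Lemma 8 gives $\tilde w(U^*)\ge c_0\|w\|_1$, and therefore

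$$\mathbb E\,\tilde w^\top\psi\gtrsim\delta\|w\|_1/K.$$

The energy of a maximum of functions is at most the sum of their energies, as one checks edge by edge. Thus

$$\mathcal E(\psi)\le\mathcal E(\varphi)\le\sum_{x\in D}g(x)^2/\sigma(x)^2.$$

As $|D|\le21y$, this gives $\mathbb E\sqrt{\mathcal E(\psi)}\lesssim K\sqrt y$. Finally, $\psi$ vanishes on $S_t$, and $C$ inverts the restriction of $\widetilde{\mathcal L}$ to the other nodes. Cauchy–Schwarz gives $\tilde w^\top\psi\le\sqrt{\tilde w^\top C\tilde w}\,\sqrt{\mathcal E(\psi)}$. Combine the last three estimates and substitute $\delta=W/K^5$. □

The weights change from round to round. We control this with an entropy potential, in the spirit of Russo and Van Roy (2016).

**Lemma 10.** $\mathbb EM_i\lesssim\ln n\cdot\mathbb EY_i$.

*Proof.* Say that a round taking $w$ to $w'$ *moves* if $\|w'-w\|_1>c_0\|w\|_1/4$.

Consider a round of stage $M$ that ends at time $t'$ with $\|w'\|_1>M\ge y_{t'}/c_0$. Suppose it does not move. Then $\tilde w=\min\{\bar w,w'\}$ satisfies

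$$\|w'-\tilde w\|_1\le c_0\|w\|_1/4+1/n\le c_0\|w'\|_1.$$

Lemma 9 gives $\tilde w^\top C_{t'}\tilde w\gtrsim W^2\|w\|_1^2/(K^{14}M)$. But Lemma 1 and (3) bound the same quantity by $W^2\|w\|_1^2/(K^{15}M)$. This is a contradiction for large $K_0$, so every such round moves.

Within a phase, $\hat f_t$ only increases, and it is unchanged at nodes that remain in $U_t$. Hence each $w_t(v)$ is a supermartingale. Let $\Psi(w)=\sum_vw(v)\ln(e/w(v))$. We have

$$\Psi(w')=\Psi(w)+\sum_v(w'-w)\ln\frac1w-\sum_v\Big(w'\ln\frac{w'}w-w'+w\Big),$$

where coordinates with $w(v)=0$ stay zero and are omitted. The first sum has nonpositive conditional mean. The second is at least

$$\sum_v(\sqrt{w'}-\sqrt w)^2\ge\frac{\|w'-w\|_1^2}{2\|w\|_1+2\|w'\|_1},$$

which is $\gtrsim\|w\|_1$ if the round moves.

When $\|w\|_1\ge1$, we have $1\le\Psi(w)\le\|w\|_1\ln(en)$. So if the round moves with conditional probability $p$, then $\mathbb E_t\Psi(w')\le(1-\gamma p)\Psi(w)$. Here $\gamma\le1/2$ is an absolute constant divided by $\ln n$. By Cauchy–Schwarz,

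$$\mathbb E_t\big[\sqrt{\Psi(w')}\,\mathbf 1_{\rm move}\big]\le\sqrt{p(1-\gamma p)\Psi(w)}\le\sqrt{(1-\gamma)\Psi(w)}.$$

Since $\Psi\le n$, the probability that the first $K^4-1$ rounds of a stage all move, with total weight staying above one, is at most $\sqrt n(1-\gamma)^{(K^4-1)/2}$. This remains negligible after a union bound over the stages.

Outside that event, completing stage $M$ implies $\max_ty_t>c_0M$. Thus $M_i\le2\max_ty_t/c_0$, and $M_i\le2n$ always. The martingale $y_t$ lies in $[1,2n^2]$. Integrating its maximal inequality gives $\mathbb E\max_ty_t\le1+\ln(2n^2)\,\mathbb EY_i$. □

### B.3 The Cost of Freezing

**Lemma 11.** *For any $T$-set $S=S(f)$,*

$$\mathbb E|S\cap B_i|\lesssim\mathbb EM_i+K^3\,\mathbb E\,\mathrm{reg}(S)/W_i.$$

*Proof.* Work at the freeze step. Put $\beta=4K\varepsilon$ and $s_0=W_{i+1}/4$. Give each live node the bonus

$$\phi(v)=\tfrac\beta2\min\{1,(\sigma(v)/s_0-1)^+\},$$

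and give frozen nodes no bonus. Let $S'=\mathrm{Top}(f+\phi)$. The bonus equals $\beta/2$ on $B_i$, so optimality of $S'$ gives

$$|S\cap B_i|\le|\{v\in S':\phi(v)>0\}|+2\,\mathrm{reg}(S)/\beta.$$

Suppose $\Omega$ holds, $v\in S'$ and $\phi(v)>0$. Then $v\in U$. Add $\beta C(\cdot,v)/\sigma(v)^2$ to $f$, which raises $f(v)$ by $\beta$. We claim that no node $u\notin S'$ then exceeds $v$ in $\hat f$. Recall that $f(u)+\phi(u)\le f(v)+\phi(v)$.

- If $u\in U$, then by (3) it gains at most $\beta\min\{1,\sigma(u)/\sigma(v)\}$. The definition of $\phi$ gives $\phi(v)-\phi(u)\le\beta(1-\sigma(u)/\sigma(v))^+$, which suffices.
- If $u\notin U$, then by (3) and (8) its new $\hat f$-value is at most $f(u)+\beta/2\le f(v)+\beta$.

Ties involving $v$ have probability zero, so the shift puts $v$ in $\mathrm{Top}(\hat f)$. Since $\beta/\sigma(v)\le16/K$, (7) gives $\Pr_t(v\in S',\Omega)\lesssim w(v)$ up to a negligible term. Sum over $v$ and use $\|w\|_1\le M_i+1$. □

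### B.4 Proof of the First Bound in Theorem 2

Put $\rho=R+\Delta$. Lemma 10 and Lemma 11 with $S=S^*$ give

$$\mathbb EY_i\le2+K^7R/W_i+O(1)\sum_{j<i}\big(\ln n\cdot\mathbb EY_j+K^3R/W_j\big).$$

We have $\sum_{j<i}W_j^{-1}\le2/(K^2W_i)$ and $\ln n\le K^2/K_0^2$. For large $K_0$, induction gives $\mathbb EY_i\le4K^7\rho/W_i$. Applying the two lemmas again, now with $S=\mathrm{Top}(f)$, we obtain

$$\mathbb EM_i+\mathbb E|\mathrm{Top}(f)\cap B_i|\lesssim K^9\rho/W_i.\tag{12}$$

Let $m_i$ be the number of mistakes in phase $i$, counting the very first query as a mistake of phase 1. There are at most $2K^{19}M_i$ survey steps in the phase. Together with Lemma 7 and (12), this gives

$$\mathbb Em_i\lesssim K^{28}\rho/W_i.\tag{13}$$

Also count the queries of step 3 that fall within the budget as mistakes of phase $I+1$. Then $W_{I+1}m_{I+1}\le\Delta$. On $\Omega$, we have two facts.

*First, a mistake $x$ of phase $i$ has $f_i(x)\ge\tau_i-4KW_i$.* For a harvest or survey query, $\Pr_t(f_i(x)\ge\tau_i)>n^{-3}$ at some time $t$ in the phase. Put $m=\mathbb E_tf_i$. The bound $\|f_i-m\|_\infty\le KW_i$ holds on $\Omega$ and fails with negligible posterior probability. So $m(x)\ge\tau(m)-2KW_i$, and the claim follows. In step 3, queries within the budget have $m(x)\ge\tau(m)$. For the first query, all rewards lie within $K\Delta$ of each other.

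*Second, nodes collected in phase $i$ have $f_{i+1}>\tau_{i+1}$, and nodes unqueried at the start of phase $i$ have $f_i\le\tau_i+4KW_i$.* This follows from the rule in step (d), and from the same bound $K\Delta$ when $i=1$.

Let $S$ be the set of the first $T$ queries, and suppose the last of them falls in phase $j\le I+1$. Put $h=f_{\min\{j+1,I+1\}}$. By (8),

$$\mathrm{reg}(S)\le\sum_i2KW_i|\mathrm{Top}(f)\cap B_i|+\Big(\mathrm{top}(h)-\sum_{x\in S}h(x)\Big).$$

Expand the last term as in (1). A node's surrogate reward never changes after it is queried, and $\tau_i$ is nonincreasing in $i$. So each $x\in S$ with $h(x)\le\tau(h)$ is a mistake of some phase $i\le j$, and it contributes at most $4KW_i$.

The nodes outside $S$ with $h>\tau(h)$ are no more numerous than these mistakes. By the second fact and (8), each contributes at most $6KW_j$. Since $W_j\le W_i$ for $i\le j$,

$$\mathrm{reg}(S)\le\sum_{i\le I}2KW_i|\mathrm{Top}(f)\cap B_i|+\sum_{i\le I+1}10KW_im_i.$$

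By (12), (13) and $I\lesssim\ln n$, the Bayes regret is $\lesssim K^{29}\rho\ln n=O(\log^{16}n)\rho$. □

## C Removing the Additive Term

The second bound in Theorem 2 follows from the first and the next lemma.

**Lemma 12.** *If $\omega_v=\omega_0$ for all $v$ and $T\le n/4$, then $\Delta\lesssim R^*$.*

*Proof.* Take a deterministic policy with regret $R$, queried set $S$ and first query $o$. Let $C$ be the prior covariance. Put $\sigma^2=C(o,o)$, $g=f-f(o)\mathbf 1$ and $\ell=-\min_Sg\ge0$.

By (1), $\mathbb E\,\tau(g)^+\le R$. Also $\mathrm{reg}(S)\ge\ell+\max_{V\setminus S}g\ge\ell-\tau(-g)$. Since $g$ is symmetric in law, $\mathbb E\ell\le2R$.

Fix $v$, and put $X=(H_Sf)(v)-f(o)$ and $p=1-C(v,o)/\sigma^2$. Then $\mathbb EX=0$. The walk from $v$ reaches $\partial$ before $S$ with probability at most $p$, so $X\ge-\ell-pf(o)^+$. Whether or not $v\in S$, we have $g(v)^+\le\mathrm{reg}(S)+X^+$. Taking expectations gives

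$$r(v,o)\le3\sqrt{2\pi}\,R+p\sigma.\tag{14}$$

Suppose first that at least $n/4$ nodes $u$ have $C(u,o)\ge\sigma^2/2$. The rows of $C$ sum to $1/\omega_0$. Hence the average $\bar f$ is independent of $g$ and has variance $1/(n\omega_0)\ge\sigma^2/8$. As $f(o)=\bar f-\bar g$, we get $\mathrm{Var}\,\bar g\le7\sigma^2/8$. Therefore

$$p\sigma^2=\mathrm{Cov}(g(v),\bar g)\le\sqrt{7/8}\,\sigma\,r(v,o),$$

and (14) gives $r(v,o)\lesssim R$.

Otherwise, at least $3n/4$ nodes have $C(u,o)<\sigma^2/2$. Given any value $f(o)\le-\sigma$, each of them has $g(u)\ge\sigma/2$ with probability at least $1/2$. So with conditional probability at least $1/8$, at least $n/4\ge T$ of them do. Hence $R\ge\mathbb E\,\tau(g)^+\gtrsim\sigma$, and (14) again gives $r(v,o)\lesssim R$.

In both cases $\Delta\le2\max_vr(v,o)\lesssim R$. □
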